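# Design and analysis of nearly Lipschitz exact differentiator: the Osgood threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how regular the right-hand side of an exact differentiator can be. The differentiators are finite-dimensional differential equations with a continuous output map, and the signals have a known bound on the derivative of order $n+1$. For a concave modulus of continuity $\omega$, an exact differentiator of order $n$ whose right-hand side has local modulus $\omega$ exists if and only if $\int_0^1dr/\omega(r)<\infty$. Thus the right-hand side can be Hölder continuous with every exponent below one, but it cannot be Lipschitz or log-Lipschitz. When the integral converges, a time-periodic differentiator with $68(n+1)$ states is constructed. All its solutions are exact after an assigned time, and its error under small bounded noise has the optimal order up to a logarithmic factor. The converse follows from a more general result: no continuous finite-dimensional differentiator with solutions unique in both time directions is exact. The construction is an existence proof. Its output map is only shown to be continuous, and uniqueness of its state trajectories is not claimed.

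**Keywords:** exact differentiator, continuous differentiator, modulus of continuity, Osgood condition.

## 1. Introduction

Estimating the derivatives of a measured signal in real time is a basic task in control. A differentiator is exact when its error vanishes after a finite time for all noise-free signals with a given bound on a higher derivative. Exactness is usually obtained from a discontinuous right-hand side, which is also blamed for chattering. It is therefore natural to ask how regular an exact differentiator can be.

The high-gain differentiators [1] are linear. With finite gains they leave a residual error on this class of signals.

In [2, 3], Levant introduced sliding mode differentiators, which are exact and have the optimal order of accuracy under bounded noise. Their last equation contains a sign function, as does that of the filtering differentiators [4].

In [5], Wang and Lin replaced the sign function by a power function with exponent $\alpha\in(0,1)$ and added linear terms. The right-hand side becomes Hölder continuous, and the error is estimated by a bound that is not zero. In [6], Moreno studied a family of arbitrary order with both continuous and discontinuous members. Exactness beyond polynomial signals is obtained there only for the discontinuous ones.

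In [7, 8], exact differentiators with the optimal worst-case accuracy were constructed. They are operators on the past of the input, and the Lipschitz continuity in [7] refers to the output as a function of time. The universal equation of [9] approximates any prescribed function, but the function is encoded in the initial condition. These results do not decide which vector fields can differentiate exactly.

In this paper, the question is answered for every concave modulus of continuity and every order. For finite-dimensional systems with a continuous output map, exact differentiation is possible precisely when the modulus violates Osgood's uniqueness condition [10]. In particular, one right-hand side can be both exact and more regular than that of [5] for every $\alpha<1$. The derivative must then be read from the state by a non-Lipschitz map.

The design stores the Taylor polynomial of the signal as a sum of infinitely many digits, on finitely many planar trees. Each digit passes a carry to the next coarser one, and a non-Osgood modulus allows a carry to be amplified from an arbitrarily small scale in a short time. Several classical ideas are used: redundant digits [11], simulation of a map by a flow with auxiliary variables [12], successive conjugation [13], rescaled flows accumulating at one instant [14], and integral estimates of derivatives [15]. The converse uses a topological counterpart of Krener's maximal-dimension argument [16] and the penalization device of viscosity solutions [17].

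## 2. Preliminaries

The maximum norm is denoted by $|\cdot|$ and the Euclidean norm by $\|\cdot\|_2$. The function $\operatorname{sat}_a$ truncates a number to $[-a,a]$. A *smooth* map is a $C^\infty$ map whose derivatives of each positive order are bounded.

**Definition 1:** A *modulus* is a continuous, increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Put

$$\|g\|_\omega=\sup|g|+\sup_{p\ne p'}\frac{|g(p)-g(p')|}{\omega(|p-p'|)},\tag{1}$$

where $p$ comprises all arguments of $g$, including time. A map has *local modulus* $\omega$ if (1) is finite on every compact set.

**Definition 2:** Let $n\ge1$ and $L>0$. Let $V_L$ be the set of $C^n$ signals $v$ such that $v^{(n)}$ has Lipschitz constant at most $L$. A *continuous differentiator* of order $n$ is a system

$$\dot x=f(t,x,u),\qquad (y_0,\dots,y_n)=h(t,x,u),\qquad x\in R^d,\tag{2}$$

with continuous $f$ and $h$. It is *exact on* $V_L$ if, for $u=v\in V_L$, every solution extends to all later times and satisfies $y_j(t)=v^{(j)}(t)$, $j=0,\dots,n$, for all sufficiently large $t$.

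The next three lemmas are classical.

**Lemma 1 [10, 18]:** If $f$ has local modulus $\omega$ and $\int_0^1dr/\omega(r)=\infty$, then for each continuous input the solutions of (2) are unique forward and backward in time. A continuous vector field with unique solutions generates a continuous local flow.

Let $\mathcal V$ be the set of signals of $V_1$ on $[0,1]$ with $v(0)=\dots=v^{(n)}(0)=0$. For a bounded continuous field $g$, let $\mathcal M(g,\varepsilon,\gamma)$ be the set of pairs $(x,v)$ such that $v\in\mathcal V$, $x$ is absolutely continuous on $[0,1]$, $x(0)=0$, and

$$\operatorname{dist}\big(\dot x,\ \operatorname{co}\{g(t,x,u):|u-v(t)|\le\varepsilon\}\big)\le\gamma\quad\text{a.e.}\tag{3}$$

**Lemma 2 [19, §7]:** The set $\mathcal M(g,\varepsilon,\gamma)$ is compact in $C\times C^n$. Consequently, each neighborhood of $\mathcal M(g,\varepsilon,0)$ contains $\mathcal M(g,\varepsilon,\gamma)$ for some $\gamma>0$.

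Let $H_c^*(V)$ denote Čech cohomology with compact supports and integer coefficients. It is the reduced cohomology of the one-point compactification $V^\bullet$.

**Lemma 3 [20, Chapter VIII; 21, Chapter II]:** Let $X$ be a nonempty locally compact subset of a Euclidean space, with covering dimension $D$. Then $H_c^D(U)\ne0$ for some open $U\subset X$, and $H_c^{D+1}(V)=0$ for every open $V\subset X$. Hence, for every open $V\subset X$:

(i) the restriction $H_c^D(V)\to H_c^D(A)$ is onto when $A$ is closed in $V$;

(ii) if $V$ is a union of open sets $V_i$, the images of the groups $H_c^D(V_i)$ generate $H_c^D(V)$.

**Remark 1:** Three elementary estimates will be used.

(a) If $g$ has Lipschitz constant $\Lambda$ and $|g|\le\Lambda\rho$ with $\rho\le1$, then $\|g\|_\omega\le(2+\omega(1))\Lambda\rho/\omega(\rho)$. This holds because $r/\omega(r)$ is nondecreasing.

(b) For fields supported in nonoverlapping time intervals, the norm of the sum is at most twice the supremum of the norms.

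(c) Let $\Phi_t$ be diffeomorphisms which, with their inverses, are smooth in $(t,x)$ on a compact time interval. For a field $g$ supported in that interval, put $(\Phi_*g)(t,\Phi_t(\xi),u)=D\Phi_t(\xi)g(t,\xi,u)$. Then $\|\Phi_*g\|_\omega\le C\|g\|_\omega$, with $C$ independent of $g$.

## 3. Problem statement

### A. Robust exact differentiator and continuous hybrid differentiator

With $e=x_1-u$, the differentiator of [5] is

$$\dot x_1=x_2-k_1|e|^{\frac{\alpha+1}2}\operatorname{sgn}e-k_2e,\qquad \dot x_2=-k_3|e|^\alpha\operatorname{sgn}e-k_4e.\tag{4}$$

For $\alpha=k_2=k_4=0$ it is the discontinuous differentiator of [2], which is exact for suitable gains. For $\alpha>0$ it is continuous and its outputs are states. The following observation shows that it is then never exact.

**Proposition 1:** A continuous differentiator with locally Lipschitz $h$ is not exact on $V_L$.

**Proof:** From any time $t_1$, continue a given signal and solution in two ways, with $v^{(n+1)}=L$ and with $v^{(n+1)}=-L$. At time $t_1+s$ the two states and the two inputs differ by $o(s)$, and so do the outputs. The two values of $v^{(n)}$ differ by $2Ls$. Hence one continuation has a nonzero error in $(t_1,t_1+1)$. Concatenating such continuations gives errors at arbitrarily large times. ∎

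### B. Regularity of the right-hand side

Proposition 1 restricts the output map and leaves the regularity of $f$ open. The main result settles it.

**Theorem 1:** Let $n\ge1$, $L>0$, and let $\omega$ be a modulus. There is a continuous differentiator (2), exact on $V_L$, whose right-hand side has local modulus $\omega$ if and only if

$$\int_0^1\frac{dr}{\omega(r)}<\infty.\tag{5}$$

Sufficiency follows from Theorem 2 in Section 4. Necessity follows from Lemma 1 and Theorem 3 in Section 5.

## 4. Nearly Lipschitz exact differentiator

**Theorem 2:** Suppose that (5) holds, and let $n\ge1$ and $L,T>0$. There is a continuous differentiator of dimension $68(n+1)$, periodic in $t$, such that $f$ has local modulus $\omega$, $h$ does not depend on $u$, and the following holds.

Let $u=v+\delta$, where $v\in V_L$ and $\delta$ is measurable with $|\delta|\le\varepsilon\le LT^{n+1}/2$. Every solution starting at a time $t_0$, from any state, extends to $[t_0,\infty)$. For $t\ge t_0+T$ and $j=0,\dots,n$ it satisfies

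$$|y_j-v^{(j)}|\le C_nL^{\frac j{n+1}}\varepsilon^{\frac{n+1-j}{n+1}}\Big(\log\frac{LT^{n+1}}\varepsilon\Big)^{2(n+1-j)}.\tag{6}$$

Here $C_n$ depends only on $n$, and the right-hand side is zero for $\varepsilon=0$.

The system becomes autonomous when a clock is added as a state. It is first designed on $[0,1]$, for signals in $\mathcal V$ and zero initial state. These restrictions are removed in Subsection F.

### A. Elementary flows

Condition (5) gives $\sum_k2^{-k}/\omega(2^{-k})<\infty$ and $r/\omega(r)\to0$ as $r\to0$. Therefore there are numbers $s_k\ge2^{-k}$ with

$$\sum_ks_k<\infty,\qquad \frac{2^{-k}}{s_k\,\omega(2^{-k})}\to0.\tag{7}$$

In each dimension, fix a smooth field $\beta(t,p)$, compactly supported in $(0,1)\times\{|p|<2\}$, whose time-one map is $p\mapsto2p$ for $|p|\le1/2$. The $k$-th *doubling step* is a time translate of

$$2^{-k}s_k^{-1}\beta(t/s_k,\,2^kp).$$

It lasts $s_k$, doubles every $p$ with $|p|\le2^{-k-1}$, and vanishes for $|p|\ge2^{1-k}$. Its Lipschitz constant in $(t,p)$ is $O(1/s_k)$ and its size is $O(2^{-k}/s_k)$. By Remark 1(a) and (7), its norm tends to zero. Three fields are made from these steps.

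1) The *amplifier* of index $k_0$ consists of the steps $k\ge k_0$, placed end to end in order of decreasing $k$. They accumulate at its initial time. Every solution starting at $p=0$ ends in $|p|\le2^{1-k_0}$.

2) Its *$K$-truncation* keeps only the last $K$ steps. It is smooth and takes $2^{-K}p$ to $p$ for $|p|\le2^{-k_0}$.

3) The *eraser* of index $k_0$ is the amplifier run backward. Its flow is smooth before the final time, and at that time it brings every $p$ with $|p|\le2^{-k_0}$ to zero.

By (7) and Remark 1(b), their durations and norms tend to zero as $k_0\to\infty$, uniformly in $K$. The norm of the difference between an amplifier and its $K$-truncation tends to zero as $K\to\infty$.

The next lemma realizes every small displacement at a small cost, however large its derivatives are.

**Lemma 4:** For each time interval $I$ and each $\eta>0$ there is $\rho>0$ with the following property. For every smooth $G(p,p')$ with $|G|\le\rho$, there is a smooth field, supported in the interior of $I$ and of norm at most $\eta$, whose flow takes

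$$(p,\ 0,\ p')\quad\text{to}\quad\big(p+G(p,p'),\ G(p,p'),\ p'\big).\tag{8}$$

During this motion, $p$ stays on the segment between its initial and final values.

**Proof:** Call the middle variable $w$, take $\rho=2^{-k_0}$, and divide $I$ into thirds. Let $\beta_1,\beta_3\ge0$ be smooth functions of integral one, supported inside the first and last thirds.

On the first third use $\dot w=\beta_1(t)2^{-K}G(p,p')$. On the second apply to $w$ the $K$-truncation of the amplifier of index $k_0$. On the last use $\dot p=\beta_3(t)\rho\,\sigma(w/\rho)$, where $\sigma$ is bounded, smooth, and the identity on the unit cube. This gives (8).

The last two fields have small norm when $k_0$ is large, independently of $G$ and $K$. Once $G$ is given, the first has small norm when $K$ is large. ∎

The field of Lemma 4 is called a *block*, and $w$ is its *scratch variable*.

### B. Parameters and time schedule

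Fix a smooth function $\kappa$ with values in $R^{n+1}$, supported in $(1/8,3/8)$, such that

$$\int\kappa(\sigma)P(\sigma)\,d\sigma=\big(P^{(j)}(1/2)\big)_{j=0}^n\tag{9}$$

for all polynomials $P$ of degree at most $n$. Choose an integer $M\ge41+34\int|\kappa|$, and put

$$N_m=2(17+4nM)m^2,\quad \tau_0=1,\quad\tau_m=\frac{\tau_{m-1}}{N_m},\quad S_m=3+\sum_{k>m}\frac1{2k^2}\in(3,4).\tag{10}$$

The scaled jet of a function $y$ of time is

$$J_my(t)=\big(\tau_m^{\,j-n-1}y^{(j)}(t)\big)_{j=0}^n.$$

For a polynomial of degree at most $n$, Taylor's formula shows that $|J_my|$ changes by a factor of at most $\exp(1)$ over a time $\tau_m$.

For $m\ge1$, the *instants of level* $m$ are the points $s=(l+1/2)\tau_m\in(0,1)$ with integer $l$. Each has a *window* and an *operating interval*,

$$W(s)=[s-3\tau_m/8,\ s-\tau_m/8],\qquad I(s)=[s-\tau_{m+1}/4,\ s].$$

These are disjoint and lie in the *active interval* $[s-3\tau_m/8,\ s]$. Since the $N_m$ are even, all instants of level less than $m$ belong to $\tau_mZ$. Thus none of them lies in an active interval of level $m$. Moreover, active intervals of level $m+1$ do not meet operating intervals of level $m$.

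The state is $x=(\theta,w)\in R^{33(n+1)}$. The memory $\theta\in R^{10(n+1)}$ consists of five *registers*, each made of $n+1$ points of the plane. The work variables are

$$w=(c,z,w_1,w_2)\in R^{n+1}\times R^{n+1}\times R^{11(n+1)}\times R^{10(n+1)}.$$

Digit $m+1$ will receive increments at the instants of level $m+1$, and will pass a carry to digit $m$ at the instants of level $m$. Its *lifetimes* are the intervals into which the instants of level $m$ cut $[0,1]$. Digit 1 has the single lifetime $[0,1]$.

One register is assigned to each lifetime. An instant of level $m$ is said to *use* the register of digit $m$, and the registers of digit $m+1$ before and after that instant.

**Lemma 5:** The registers can be assigned so that:

(i) the register of digit $m+1$ on a lifetime is never that of digit $m$ during this lifetime, and is not used by any instant of level less than $m$ in it;

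(ii) digit $m+1$ changes its register at an instant $s$ of level $m$ only if $s+\tau_m/2$ is an instant of lower level.

**Proof:** Proceed by induction on $m$, and from left to right. A lifetime of digit $m+1$ contains at most one instant of level less than $m$, and this instant uses at most three registers. If it has level $m-1$, these include both registers of digit $m$. Otherwise digit $m$ has one register throughout the lifetime. So at most four registers are excluded.

Keep the previous register whenever it is allowed. If the lifetime contains no instant of level less than $m$, only the register of digit $m$ is excluded. That register was excluded on the previous lifetime too, so no change occurs. ∎

For an instant $s$ of level $m$, put $b(s)=S_m$ if digit $m+1$ keeps its register at $s$, and $b(s)=3S_m$ otherwise. For $q\in R^{n+1}$, let $\operatorname{clip}_sq$ be $q$ with its last component truncated to $[-b(s),b(s)]$. For an instant $s$ of level $m+1$, put

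$$r(s)=\frac{b(s)}{N_{m+1}}+\frac{4nM}{N_{m+1}^2}.$$

A lifetime of digit $m+1$ contains at most $N_{m+1}$ such instants. With its right end included and its left end excluded, it contains at most two instants of level at most $m$. By Lemma 5(ii), $b(s)=3S_{m+1}$ therefore occurs at most twice in it. Summing over the lifetime gives

$$\sum r(s)\le S_{m+1}+\frac{16+4nM}{N_{m+1}}=S_m-\frac1{N_{m+1}}.\tag{11}$$

### C. Storage of a digit

A *tree* is a finite tree of straight segments in the plane. Let $G$ be a tree and let $0<a_0<S$.

Subdivide $G$ into short edges. Define $\varphi=\pm1$ alternately at the vertices, and extend it affinely to the edges. At each vertex attach a short segment, called a *spur*, which meets the rest of the figure only at that vertex. Along the spur let $\varphi$ run affinely from $\pm1$ to $\pm2S/a_0$. The *mesh* is the largest length of an edge or spur.

Let $\pi$ collapse each spur to its vertex and fix $G$. For $a_0\le a\le S$, define the tree

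$$G(a)=\{p:\ a|\varphi(p)|\le2S-a\}.\tag{12}$$

Then $G(S)=G$. A point $p\in G(a)$ is said to *store* the number $a\varphi(p)$.

**Lemma 6:** (i) If $a-r\ge a_0$, there is a continuous map $G(a)\times[-r,r]\to G(a-r)$ which adds its second argument to the stored number. It moves $p$ and $\pi p$ by at most three times the mesh.

(ii) For $p\in G(a)$, $|a\varphi(p)-S\varphi(\pi p)|\le S$.

(iii) A continuous map from a compact subset of a Euclidean space into a tree can be approximated uniformly by smooth maps of the whole space which take that subset into the tree.

**Proof:** (i) An edge and its two spurs form an arc on which $\varphi$ is a coordinate. Given $\Delta\in[-r,r]$, move $p$ along this arc to the point where

$$\varphi=\frac{a\varphi(p)+\Delta}{a-r}.$$

This point belongs to $G(a-r)$. A point lies on several arcs only if $|\varphi(p)|\ge1$. If $\varphi(p)\ge1$, the new value is also at least one, so the image is on the same spur whichever arc is used. The case $\varphi(p)\le-1$ is symmetric. Hence the map is well defined and continuous.

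(ii) We have $\varphi(\pi p)=\operatorname{sat}_1\varphi(p)$. By (12), the difference is at most $S-a$ both on the edges and on the spurs.

(iii) In a thin neighborhood of the tree, project to a nearest point. Then apply a map of the tree which is close to the identity, smooth on each edge, and collapses a neighborhood of each vertex to that vertex. If the neighborhood of the tree is thin enough, the composition is well defined and $C^\infty$. Compose it with a polynomial approximation of the given map, and cut off away from the compact set. ∎

### D. Recursive design

For each instant $s$, fix a smooth function $\chi_s(t)$ which vanishes before $I(s)$ and equals one near $s$ and afterward. Choose $\nu_m\in(0,1]$ so small that, for all instants $s$ of level $m$ and all polynomials $P$ of degree at most $n$,

$$|J_mP(s)|\le2\nu_m\quad\text{implies}\quad|(\chi_sP)^{(n+1)}|\le2^{-m-1}.\tag{13}$$

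The instants of level at most $m$ cut $[0,1]$ into intervals, closed on the left, called the *epochs* of stage $m$. Superscripts $-$ and $+$ refer to the epochs before and after an instant. *Stage* $m$ consists of the following data.

**(D1) Memory.** Each epoch has a product $Q$ of $5(n+1)$ trees and a *read-out* $Y(\theta,t)$ on $Q\times[0,1]$. The $t$-derivatives of $Y$ up to order $n+1$ are jointly continuous, and $|\partial_t^{n+1}Y|\le1-2^{-m}$. On the first epoch each tree is $[-1,1]\times\{0\}$, and $Y(0,\cdot)=0$.

**(D2) Instants of level less than $m$.** Each has a map $T_s$ of the memory space which reads and changes only the registers used by $s$. The trees of the other registers do not change at $s$. Moreover, $T_s(Q^-)\subset Q^+$ and

$$J_mY^+(T_s\theta,s)=J_mY^-(\theta,s),\qquad\theta\in Q^-.\tag{14}$$

**(D3) Instants of level $m$.** Each has a smooth map $U_s(\theta,q)$ which reads $q$ and the register of digit $m$, and changes only that register. The trees of the other registers do not change at $s$. Everywhere $|U_s(\theta,q)-\theta|\le\rho_m\le2^{-k_m}$, where $k_m$ is an integer. For $\theta\in Q^-$ and $|q|\le4M$, we have $U_s(\theta,q)\in Q^+$ and

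$$|J_mY^+(U_s(\theta,q),s)-J_mY^-(\theta,s)-\operatorname{clip}_sq|\le\nu_m.\tag{15}$$

**(D4) Moving coordinates.** There are diffeomorphisms $\Phi_t^m$ of the state space, with $\Phi_0^m=\mathrm{id}$. The instants of level less than $m$ cut $[0,1]$ into intervals, closed on the left. On compact subintervals of these, $\Phi^m$ and its inverse are smooth in $(t,x)$. The field $F_m=(\partial_t\Phi_t^m)\circ(\Phi_t^m)^{-1}$ has finite norm. At each such instant,

$$\lim_{t\uparrow s}\Phi_t^m(\theta,0)=\Phi_s^m(T_s\theta,0)\quad\text{for all }\theta.\tag{16}$$

**(D5) Detector $D_m$.** For each instant $s$ of level $m$, a bounded smooth function $\tilde Y_s$ approximates $Y^-$ within $\tau_m^{n+1}$ on $Q^-\times W(s)$. The field $D_m$ acts only on $z$ and only in the windows, by

$$\dot z=\frac{\mu_m}{\tau_m}\,\kappa\Big(\frac{t-s}{\tau_m}+\frac12\Big)\operatorname{dz}\Big(\frac{\tilde Y_s(\theta,t)-\operatorname{sat}_2u}{\tau_m^{n+1}}\Big),\qquad\operatorname{dz}(r)=r-\operatorname{sat}_{30}r.\tag{17}$$

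The constant $\mu_m>0$ is so small that $z$ changes by at most $2^{-k_m}$ in one window.

**(D6) Operation $O_m$.** This field acts in the operating intervals of level $m$, each divided into quarters.

- The first quarter is empty.
- The second contains an amplifier of index $k_m$ acting on $c$.
- The third contains a block, with scratch variable $w_2$, which replaces $\theta$ by $U_s(\theta,q)$, where
$$q=20\cdot2^{k_m}c-z/\mu_m.\tag{18}$$
- The fourth contains an eraser of index $k_m-1$, which acts on all of $w$ and ends at $s$.

The vector field of stage $m$ is

$$g_m=F_m+\Phi^m_*O_m+\sum_{i=1}^m\Phi^i_*D_i.\tag{19}$$

Stage 0 has one epoch, $Y=0$, $\Phi^0_t=\mathrm{id}$ and $g_0=0$.

At stage $m$ the amplifier starts from $c=0$, so its result is undetermined. The next stage supplies a very small initial value for $c$, and the result becomes the carry from a new digit. A subscript on $Q$ or $Y$ indicates the stage.

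**Lemma 7:** Given stage $m$ and $\eta>0$, there is a stage $m+1$ with $\|g_{m+1}-g_m\|_\omega\le\eta$. It can be chosen so that, in every window $W(s)$ of level $m$, we have $\Phi^{m+1}=\Phi^m$ and

$$|\tilde Y_s(\theta',t)-Y_{m+1}(\theta,t)|\le24\tau_m^{n+1}\quad\text{for }\theta\in Q_{m+1},\ |\theta'-\theta|\le\rho_{m+1}.\tag{20}$$

**Proof:** For $m=0$, everything that concerns level $m$ is omitted.

*Step 1. Choice of scales.* All new fields will be supported in operating intervals of level $m$ or active intervals of level $m+1$. They will be pushed forward by $\Phi^m$, which is already fixed and is smooth there. By Remark 1, it suffices that each has norm below a number $\eta'$ determined by $\eta$ and stage $m$.

Choose $k_{m+1}$ so large that the amplifiers and erasers of $O_{m+1}$ fit in their quarters and have norm below $\eta'$. Choose $\rho_{m+1}\le\min(2^{-k_m},2^{-k_{m+1}})$ admissible in Lemma 4 for $\eta'$ and for the quarters of both levels. Decrease it so that each $\tilde Y_s$ of level $m$ varies by at most $\tau_m^{n+1}$ when $\theta$ varies by $2\rho_{m+1}$.

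*Step 2. The new digit.* Consider a lifetime of digit $m+1$, with right end $t^*$. By Lemma 5(i), the trees $G_0,\dots,G_n$ of its register do not change at stage $m$ during this lifetime, its ends included. Subdivide them and attach spurs, with $S=S_m$ and $a_0=1/N_{m+1}$. Use the same subdivisions and spurs on consecutive lifetimes with the same register. On the first lifetime, make the origin the midpoint of an edge.

On each new epoch, let $a$ be $S_m$ minus the sum of $r(s)$ over the instants of level $m+1$ already passed in the lifetime. By (11), $a\ge a_0$. Obtain $Q_{m+1}$ from $Q_m$ by replacing $G_j$ with $G_j(a)$. Collapsing the new spurs defines $\pi:Q_{m+1}\to Q_m$.

Let $P(\theta,\cdot)$ be the polynomial of degree at most $n$ for which $J_mP(\theta,t^*)$ is the vector of the $n+1$ stored numbers. These are at most $2S_m<8$ in absolute value, so $|J_mP(\theta,t)|<22$ on the lifetime. Define a preliminary read-out

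$$Y^\circ(\theta,t)=Y_m(\pi\theta,t)+P(\theta,t).\tag{21}$$

If the mesh is below $\rho_{m+1}$, then $Y^\circ$ satisfies (20).

*Step 3. Instants of level $m+1$.* Let $s$ be such an instant and let $|q|\le4M$. Let $P_q$ be the polynomial of degree at most $n$ with $J_{m+1}P_q(s)=\operatorname{clip}_sq$. Since $|t^*-s|\le\tau_m$, Taylor's formula gives

$$|J_mP_q(t^*)|\le\sum_{i=0}^n|(\operatorname{clip}_sq)_i|\,N_{m+1}^{\,i-n-1}\le r(s).$$

Apply Lemma 6(i) to the $n+1$ trees. This gives a continuous map into $Q_{m+1}^+$ which adds $P_q$ to $P$.

Choose the mesh so fine that this map moves $\theta$ by less than $\rho_{m+1}/2$, and changes $J_{m+1}Y_m(\pi\theta,s)$ by less than $\nu_{m+1}/2$. This is possible by uniform continuity. Approximate the map by Lemma 6(iii), and cut off its displacement away from the compact set on which it was defined. The result is a map $U_s$ satisfying (D3) for $Y^\circ$.

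*Step 4. Instants of level less than $m$.* By Lemma 5(i), the old map $T_s$ neither reads nor changes the register of the new digit. It therefore takes $Q_{m+1}^-$ into $Q_{m+1}^+$, commutes with $\pi$, and preserves $P$. Hence (14) holds for $Y^\circ$.

*Step 5. Instants of level $m$.* At such an instant $s$, define the carry

$$C(\theta)=J_mP^-(\theta,s)-J_mP^+(\pi\theta,s),\qquad\theta\in Q^-_{m+1}.\tag{22}$$

The second term depends only on the new register of digit $m+1$, where $a=S_m$ and the trees are those of stage $m$. Thus it is well defined, and $|C|\le8+4\exp(1)<19$.

The last component of $C$ is the difference of two stored numbers. If the register is kept, Lemma 6(ii) bounds it by $S_m$. Otherwise it is bounded by $3S_m$. In both cases $\operatorname{clip}_sC=C$.

By Lemma 6(iii), approximate $\pi$ by a smooth map $A$ which reads and changes only the old register of digit $m+1$. Arrange that $A(Q_{m+1}^-)\subset Q_m^-$ and that $|A\theta-\theta|\le\rho_{m+1}$ everywhere. Approximate $C$ by a smooth function $\tilde C$ of the old and new registers, with $|\tilde C|\le20$ everywhere. Put

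$$T_s\theta=U_s\big(A\theta,\tilde C(\theta)\big).\tag{23}$$

This map involves only the registers used by $s$, and takes $Q_{m+1}^-$ into $Q_m^+=Q_{m+1}^+$.

By (15), it changes the scaled jet of the first term of (21) by $C(\theta)$, up to $\nu_m$ and the approximation errors. Since $U_s$ does not change the register of digit $m+1$, it changes that of the second term by $-C(\theta)$, up to the approximation errors. For sufficiently close approximations, the polynomial $R(\theta,\cdot)$ of degree at most $n$ defined by

$$J_mR(\theta,s)=J_mY^{\circ+}(T_s\theta,s)-J_mY^{\circ-}(\theta,s)$$

therefore satisfies $|J_mR(\theta,s)|\le2\nu_m$.

Set $Y_{m+1}=Y^\circ+\chi_sR$ on each new epoch ending at an instant $s$ of level $m$, and $Y_{m+1}=Y^\circ$ on the others. Then (14) holds at $s$, and (13) gives the bound in (D1). The correction vanishes before $I(s)$. So it affects neither the instant $s-\tau_{m+1}/2$ at which this epoch begins, nor the windows of level $m$. This proves (D1)–(D3) and (20).

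*Step 6. The fields.* For each instant $s$ of level $m$, modify $O_m$ on $I(s)$ in two ways. Replace the amplifier by its $K$-truncation. In the empty first quarter insert a block, with scratch variable $w_1$, which adds

$$\big(A\theta-\theta,\ \ 2^{-k_m-K}\tilde C(\theta)/20\big)\tag{24}$$

to $(\theta,c)$. Take $K$ so large that the deleted steps have norm below $\eta'$ and (24) is bounded by $\rho_{m+1}$.

The modified field has a smooth flow $\Psi_t$ for $t<s$. Starting from any $(\theta,0)$, it gives $q=\tilde C(\theta)$ in (18), and the work variables are within the range of the eraser. Hence $\Psi_t(\theta,0)\to(T_s\theta,0)$ as $t\uparrow s$.

Put $\Phi_t^{m+1}=\Phi_t^m\circ\Psi_t$ on $I(s)\setminus\{s\}$, and $\Phi_t^{m+1}=\Phi_t^m$ elsewhere. Then (D4) holds, and $F_{m+1}$ is $F_m$ plus the push-forward of the modified $O_m$.

Finally, choose the functions $\tilde Y_s$ of level $m+1$. Take $\mu_{m+1}$ so small that (D5) holds and $\|D_{m+1}\|_\omega\le\eta'$. Then obtain the blocks of $O_{m+1}$ from Lemma 4. On the supports of $D_{m+1}$ and $O_{m+1}$ we have $\Phi^{m+1}=\Phi^m$. Thus Step 1 applies to every term of $g_{m+1}-g_m$. ∎

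### E. Convergence analysis

Construct the stages in turn. After stage $m\ge1$, choose $\gamma_m>0$ by Lemma 8 below. Apply Lemma 7 with

$$\eta=2^{-m-1}\min(1,\gamma_1,\dots,\gamma_m).$$

Then $|g_k-g_m|\le\gamma_m$ for $k>m\ge1$.

A detector is called *silent* along a pair $(x,v)\in\mathcal M(g,\varepsilon,\gamma)$ if its term in (19) vanishes at $(t,x(t),u)$ whenever $|u-v(t)|\le\varepsilon$. Put $D_0=0$.

**Lemma 8:** There are $\gamma_m>0$ and a bounded continuous map $h_m$ such that, along every $(x,v)\in\mathcal M(g_m,\tau_m^{n+1},\gamma_m)$, the detector $D_{m-1}$ is silent and

$$|h_m(t,x(t))-J_mv(t)|\le8M,\qquad0\le t\le1.\tag{25}$$

**Proof:** First let $(x,v)\in\mathcal M(g_m,\tau_m^{n+1},0)$. For $1\le i\le m-2$, this pair belongs to $\mathcal M(g_{i+1},\tau_{i+1}^{n+1},\gamma_{i+1})$, so $D_i$ is silent by induction. Consider an interval $[0,t_1]$ on which $D_{m-1}$ is silent too.

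*The motion.* In the coordinates $\xi=(\Phi_t^m)^{-1}x$, only $D_m$ and $O_m$ act between instants. Outside the active intervals of level $m$, we have $\xi=(\theta(t),0)$, where $\theta(t)$ is constant on each epoch. At an instant of lower level, (16) replaces $\theta$ by $T_s\theta$. At an instant of level $m$, it is replaced by $U_s(\theta,q)$, and the work variables return to zero. The first term of (18) is at most 40 in norm.

*The error.* As long as $\theta(t)\in Q$, put

$$e(t)=Y(\theta(t),t)-v(t),\qquad E(t)=J_me(t).$$

Then $E(0)=0$. By (D1) and (14), between instants of level $m$ the function $e$ is $C^n$, and $e^{(n)}$ has Lipschitz constant at most 2.

We show by induction that $\theta\in Q$ and $|E|\le M$ just after each instant of level $m$. If this holds at one such instant, or at time zero, Taylor's formula gives

$$|E(t)|\le\exp(1)M+2\le3M,\qquad|E_n(t)|\le M+2\tag{26}$$

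until the next one, $s$.

In $W(s)$, compare the factor $\operatorname{dz}(\cdot)$ in (17) with $\tau_m^{-n-1}$ times the Taylor polynomial of $e$ at $s^-$. The dead zone contributes at most 30, the approximation $\tilde Y_s$ at most 1, the noise at most 1, and the Taylor remainder at most 2. The same bound holds for the convex combinations allowed in (3). By (9) and (18),

$$|q+E(s^-)|\le40+34\int|\kappa|\le M-1.\tag{27}$$

In particular $|q|\le4M$, so (D3) applies.

In every component that is not truncated, (15) and (27) give $|E_j(s)|\le M$. If $q_n<-b(s)$, then $b(s)\ge3$ and (26) give

$$-M\le E_n(s^-)+q_n-1\le E_n(s)\le M+2-b(s)+1\le M.$$

The case $q_n>b(s)$ is symmetric. This completes the induction, and $|E|\le3M$ on $[0,t_1]$.

*The preceding detector.* The memory part of $\xi$ is always within $\rho_m$ of $\theta(t)$. Also $3M\tau_m^{n+1}\le\tau_{m-1}^{n+1}$. By (20), the argument of the dead zone of $D_{m-1}$ is therefore at most $24+1+1=26$ in absolute value in its windows, up to time $t_1$. Since $26<30$, continuity shows that $D_{m-1}$ stays silent beyond any $t_1<1$. Thus all these conclusions hold on $[0,1]$.

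*The output.* The point $(t,x(t))$ determines $\xi(t)$, and $\xi(t)$ determines $\theta(t)$. Indeed, $\theta(t)$ is the memory part of $\xi(t)$ except in the last two quarters of an operating interval of level $m$. There, for $t<s$, the motion is a smooth flow independent of the input, which can be inverted.

Hence two pairs passing through the same point $(t,x)$ have values of $J_mv(t)$ within $6M$ of each other. By Lemma 2, the set of all triples $(t,x(t),J_mv(t))$ is compact. So every point $(t,x)$ has a neighborhood over which all these values lie within $7M$ of one vector. A partition of unity gives a bounded continuous $h_m$ satisfying (25) with $7M$ in place of $8M$.

Both $7M<8M$ and $26<30$ are strict inequalities. Lemma 2 now provides $\gamma_m$. ∎

### F. Robustness analysis and periodic operation

**Proof of Theorem 2:** The fields $g_m$ converge in the norm (1) to a field $g$, which vanishes at $t=0$ and $t=1$. Put $H_{m,j}=\tau_m^{n+1-j}(h_m)_j$ and

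$$H_j=H_{1,j}+\sum_{m\ge1}\operatorname{sat}_{16M\tau_m^{n+1-j}}\big(H_{m+1,j}-H_{m,j}\big).\tag{28}$$

The series converges uniformly, so $H_j$ is continuous.

Let $v\in\mathcal V$ and $|u-v|\le\tau_m^{n+1}$. Let $x$ be any solution of $\dot x=g(t,x,u)$ with $x(0)=0$. Since $|g-g_i|\le\gamma_i$, Lemma 8 applies at every stage $i\le m$. The first $m-1$ saturations in (28) are therefore inactive. Summing the bounds on the remaining terms gives

$$|H_j(t,x(t))-v^{(j)}(t)|\le40M\tau_m^{n+1-j},\qquad0\le t\le1.\tag{29}$$

Without noise this holds for every $m$, so the error is zero. For a noise bound $\varepsilon$ with $\tau_{m+1}^{n+1}<\varepsilon\le\tau_m^{n+1}$, we have $m\le\log_2(1/\varepsilon)$, and hence

$$\tau_m=N_{m+1}\tau_{m+1}\le C_n\,\varepsilon^{\frac1{n+1}}\log^2(1/\varepsilon).\tag{30}$$

It remains to admit arbitrary initial states and all signals of $V_L$. By scaling time and amplitude, assume $L=1$ and $T=3/2$. Add $n+1$ states, the coefficients of a polynomial $P$, and let $X\in R^{34(n+1)}$ be the whole state. Repeat the following three phases with period $3/2$.

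1) On $[-1/2,-1/4]$, use

$$\dot X=-k(t)\big(\omega(\|X\|_2)+\|X\|_2^2\big)\frac X{\|X\|_2},\tag{31}$$

with value zero at $X=0$. Here $k\ge0$ is smooth, is supported inside the interval, and satisfies $\int k\ge\int_0^\infty dr/(\omega(r)+r^2)$. The last integral is finite by (5), so every solution ends at $X=0$. By concavity of $\omega$, this field has local modulus $\omega$.

2) On $[-1/4,0]$, compute the coefficients of $P$ by integrating $u$ against smooth, compactly supported kernels that reproduce polynomials of degree at most $n$, as in (9). Keep $x=0$. By Taylor's formula and the bound on $\varepsilon$, the derivatives of $v-P$ up to order $n+1$ are then bounded on $[0,1]$ by a constant depending only on $n$.

3) On $[0,1]$, keep the coefficients of $P$ constant and use

$$\dot x=g\big(t,\ x,\ \psi(t)(u-P(t))/B\big).$$

Here $\psi$ is smooth with values in $[0,1]$, vanishes near zero, and equals one on $[1/8,1]$. For a sufficiently large constant $B=B(n)$, the signal $\psi(v-P)/B$ belongs to $\mathcal V$, and its noise is at most $\varepsilon/B\le\tau_1^{n+1}$.

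By (29) and (30), the outputs $BH_j(t,x)+P^{(j)}(t)$ satisfy (6) on $[1/8,1]$. This interval is longer than half a period. Run a second copy shifted by $3/4$, and combine the outputs by a continuous periodic partition of unity subordinate to their intervals of validity.

Each output in use depends on a reset that began at most $3/2$ earlier. Thus (6) holds for $t\ge t_0+3/2$. The fields vanish at the junctions of the phases, so the complete right-hand side has local modulus $\omega$. Solutions exist for all later times because (31) is dissipative, $u$ is locally bounded, and $g$ is bounded. ∎

**Remark 2:** The powers of $L$ and $\varepsilon$ in (6) are optimal [2, 3]. The signals $\pm\varepsilon\sin\big((L/\varepsilon)^{1/(n+1)}t\big)$ belong to $V_L$, and both are compatible with the input $u=0$.

## 5. Analysis of differentiators with unique solutions

**Theorem 3:** Let (2) be a continuous differentiator. Suppose that, for every polynomial input, its solutions are unique both forward and backward in time. Then it is not exact on $V_L$ for any $L>0$.

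**Proof:** Suppose that it is exact, and fix an initial state at time zero.

*Step 1. A set on which the output is exact.* There are a time $t_1$ and a signal on $[0,t_1]$ such that every continuation in $V_L$ gives $y_n=v^{(n)}$ on $[t_1,t_1+1]$. Otherwise, by concatenating continuations, one obtains a signal with an error in every interval $[k,k+1]$.

Introduce the extended state $\zeta=(z,p)$, where

$$z=(t,x,v,\dots,v^{(n-1)}),\qquad p=v^{(n)}.$$

For $v^{(n+1)}=\pm L$ it satisfies

$$\dot z=Z(z,p),\qquad\dot p=\pm L,\tag{32}$$

with the same continuous $Z$ for both signs. By Lemma 1, these systems define continuous local flows $\Phi_\pm^s$.

Take the closure of the set reached from $\zeta(t_1)$ by finite concatenations of the two forward flows. Let $X$ be its intersection with the slab $t_1<t<t_1+1$. Then $X$ is nonempty and locally compact. Both forward flows preserve it within the slab, and

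$$p=h_n(t,x,v)\quad\text{on }X.\tag{33}$$

*Step 2. A subset invariant in both directions.* Take $D$ and $U$ from Lemma 3. For open $V\subset U$, let $\mathcal I(V)$ be the image of $H_c^D(V)\to H_c^D(U)$. Define

$$\Sigma=\{\zeta\in U:\ \mathcal I(V)\ne0\text{ for every open }V\text{ with }\zeta\in V\subset U\}.$$

This set is closed in $U$, and it is nonempty by Lemma 3(ii).

Fix $\zeta_0=(z_0,p_0)\in\Sigma$, and let $B_r$ denote the open ball of radius $r$ about it. Choose $r$ so that $\bar B_{5r}$ lies in the slab and $X\cap\bar B_{5r}\subset U$. Choose $s_0>0$ so that both flows are defined on $\bar B_{4r}$ for $|s|\le s_0$, and move its points by less than $r$.

Let $\Phi$ be either flow, and let $V\subset X\cap B_{2r}$ be open in $X$. For $0\le s\le s_0$ put

$$V_s=X\cap\Phi^{-s}(V)\subset B_{3r}.$$

Forward invariance shows that $V_s$ is open in $X$. Map $U^\bullet$ to $V^\bullet$ by $\zeta\mapsto\Phi^s\zeta$ on $V_s$, and send all other points to infinity. This is a homotopy in $s$. Indeed, it is continuous on the open set $\{(s,\zeta):\zeta\in V_s\}$, and the preimage of each compact subset of $V$ is compact.

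At $s=0$, the induced map on cohomology has image $\mathcal I(V)$. At any $s$ it factors as

$$H_c^D(V)\longrightarrow H_c^D(V_s)\longrightarrow H_c^D(U).$$

By backward uniqueness, $\Phi^s:V_s\to V$ is injective. It is also proper, so it is a homeomorphism onto a closed subset of $V$. By Lemma 3(i), the first arrow is onto. Homotopy invariance therefore gives

$$\mathcal I(V_s)=\mathcal I(V).\tag{34}$$

Let $\zeta\in\Sigma\cap B_r$. For every small neighborhood $V$ of $\Phi^s\zeta$ in $X$, the set $V_s$ contains $\zeta$. By (34), $\Phi^s\zeta\in\Sigma$.

Now let $V$ shrink to $\zeta$ itself. By (34), $\mathcal I(V_s)\ne0$, so the sets $V_s$ are nonempty. They eventually lie in any given neighborhood of $\Phi^{-s}\zeta$. Hence $\Phi^{-s}\zeta$ belongs to $X$, and then to $\Sigma$. Thus

$$\Phi_\pm^s(\Sigma\cap B_r)\subset\Sigma\quad\text{for }|s|\le s_0.\tag{35}$$

*Step 3. Contradiction.* Maximize

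$$p-K\|z-z_0\|_2^2\tag{36}$$

over the compact set $\Sigma\cap\bar B_{r/2}$. As $K\to\infty$, the maximizers satisfy $z\to z_0$. By (33) and continuity of $h$, also $p\to p_0$. Fix $K$ for which a maximizer $\zeta=(z,p)$ lies in $B_{r/4}$.

For small $s>0$, (35) shows that $\Phi_-^{-s}\Phi_+^s\zeta\in\Sigma\cap\bar B_{r/2}$. By (32), this point is

$$\big(z+o(s),\ \ p+2Ls\big).$$

The value of (36) there exceeds the maximum by $2Ls+o(s)$, which is impossible. ∎

Together with Lemma 1 and Theorem 2, this proves Theorem 1.

## 6. Examples

The table applies Theorem 1 to several moduli, given for small $r$. The answer is the same for every order $n$ and every bound $L$.

| Modulus of the right-hand side | Exact differentiator with continuous output map |
|---|---|
| $r$ | does not exist |
| $r\log(1/r)$ | does not exist |
| $r\log(1/r)\log\log(1/r)$ | does not exist |
| $r\log(1/r)\,(\log\log(1/r))^2$ | exists |
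| $r^\alpha$, $0<\alpha<1$ | exists |

The differentiator in the fourth row is locally Hölder continuous with all exponents below one at once. Its state trajectories are continuously differentiable for every continuous input.

No simulation is given. The design uses infinitely many scales, chosen through compactness arguments, and nothing is claimed about chattering in a finite-precision implementation.

## 7. Conclusion

In this paper, the regularity threshold for exact differentiation by finite-dimensional systems with a continuous output map is shown to be Osgood's condition. Every concave modulus that violates it admits an exact differentiator of any order, with an assigned convergence time and with small-noise accuracy optimal up to a logarithmic factor. No modulus that satisfies it admits one. It remains open whether the same regularity can be combined with forward uniqueness of the state, and whether the logarithm in (6) can be removed.

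## References

[1] L. K. Vasiljevic and H. K. Khalil, Error bounds in differentiation of noisy signals by high-gain observers, *Systems & Control Letters*, 57, 2008.

[2] A. Levant, Robust exact differentiation via sliding mode technique, *Automatica*, 34, 1998.

[3] A. Levant, Higher-order sliding modes, differentiation and output-feedback control, *International Journal of Control*, 76, 2003.

[4] A. Levant and M. Livne, Robust exact filtering differentiators, *European Journal of Control*, 55, 2020.

[5] X. Wang and H. Lin, Design and analysis of continuous hybrid differentiator, arXiv:1103.4311, 2011.

[6] J. A. Moreno, Arbitrary order fixed-time differentiators, arXiv:2011.02012, 2020.

[7] R. Aldana-López, R. Seeber, H. Haimovich and D. Gómez-Gutiérrez, Optimal robust exact first-order differentiators with Lipschitz-continuous output, arXiv:2404.05863, 2024.

[8] R. Seeber and H. Haimovich, Deterministically optimal robust exact differentiators of arbitrary order, arXiv:2609.15564, 2026.

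[9] O. Bournez and A. Pouly, A universal ordinary differential equation, arXiv:1702.08328, 2017.

[10] W. F. Osgood, Beweis der Existenz einer Lösung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy-Lipschitz'schen Bedingung, *Monatshefte für Mathematik und Physik*, 9, 1898.

[11] A. Avizienis, Signed-digit number representations for fast parallel arithmetic, *IRE Transactions on Electronic Computers*, EC-10, 1961.

[12] M. S. Branicky, Universal computation and other capabilities of hybrid and continuous dynamical systems, *Theoretical Computer Science*, 138, 1995.

[13] D. V. Anosov and A. B. Katok, New examples in smooth ergodic theory. Ergodic diffeomorphisms, *Transactions of the Moscow Mathematical Society*, 23, 1970.

[14] N. Depauw, Non unicité des solutions bornées pour un champ de vecteurs BV en dehors d'un hyperplan, *Comptes Rendus Mathématique*, 337, 2003.

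[15] M. Mboup, C. Join and M. Fliess, Numerical differentiation with annihilators in noisy environment, *Numerical Algorithms*, 50, 2009.

[16] A. J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, *SIAM Journal on Control*, 12, 1974.

[17] M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, *Bulletin of the American Mathematical Society*, 27, 1992.

[18] P. Hartman, *Ordinary Differential Equations*, Wiley, 1964.

[19] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.

[20] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, 1941.

[21] G. E. Bredon, *Sheaf Theory*, second edition, Springer, 1997.
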